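# The Margin of a Bayesian Classifier Follows from a Single Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian classifier is a weighted vote, and hence a hyperplane in a Hilbert space. Cristianini, Shawe-Taylor and Sykacek computed the margin of this hyperplane under an uninformative prior and under a benign one. We obtain both results at once by pairing the classifications of the sample that differ at one given point. The proof evaluates no sum or normalising constant, does not pass through the average margin, and makes no use of independence. It also determines exactly which priors satisfy the formula. In particular, the authors' assumptions must be read as they are used in the original proof: prescribing only the total probability of each error shell fixes the average margin, but not the minimal one.

## 1 Introduction

Margins have long been used to explain why large committees of classifiers need not overfit, notably by Schapire *et al.* [9] in the case of boosting. Cristianini, Shawe-Taylor and Sykacek [5] carried this explanation over to Bayesian learning (see also [3, 4]). In their model each training error multiplies the likelihood of a hypothesis by $C$ and its prior weight by $\rho$. Their main theorem states that the posterior vote has margin

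$$\gamma_{\rho,C}=1-\frac{2\rho C}{1+\rho C}.$$

This is Theorem 3.7 of [5] for the uninformative prior $\rho=1$, and Theorem 3.11 for the benign prior $\rho<1$.

Their proof has two stages. The first computes the average margin, by grouping hypotheses according to their number of errors, solving for the normalising constant and differentiating a binomial identity. The second shows that all points have the same margin, using a signed transposition of two coordinates. The calculation is then repeated for the benign prior. We know of no other published proof. There is, however, a standard shortcut, which we regard as folklore: factorise the posterior as a product of Bernoulli distributions and read off a marginal.

In this paper we use less than either argument. We fix one training point and compare the two ways of labelling it, with all other labels held fixed. The wrong label always has $\rho C$ times the posterior weight of the right one, and this ratio gives the margin. The joint distribution of the errors is never identified, and it need not be a product.

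The device of changing one coordinate is well known elsewhere. It gives Callen's identity for the Ising model [2] (see [7, Appendix C]), and the occupation probability of a vertex in the hard-core model, as in Davies *et al.* [6, equation (1)]. Our contribution is to apply it to the margin theorem, and to show that the condition it uses is also necessary.

## 2 The Bayesian Learning Model

We use the model of [5]. Let $P$ be a prior probability measure on a parameter space $\Lambda$. Each $\lambda\in\Lambda$ defines a hypothesis $f_\lambda:X\to\{-1,1\}$, with $f_\lambda(\mathbf x)$ measurable in $\lambda$. Fix a sample $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)$ with labels in $\{-1,1\}$. The way $f_\lambda$ classifies the sample is recorded by its *error set*

$$E_\lambda=\{i: f_\lambda(\mathbf x_i)\ne y_i\}.$$

The likelihood of $f_\lambda$ is proportional to $C^{|E_\lambda|}$, where $0\le C<1$ and $0^0=1$. This corresponds to independent label noise of rate $C/(1+C)$; see [8]. The posterior density and the Bayes classifier are

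$$a_\lambda=\frac{C^{|E_\lambda|}}{Z(C)},\qquad F(\mathbf x)=\int a_\lambda f_\lambda(\mathbf x)\,dP(\lambda),\qquad\text{where } Z(s)=\int s^{|E_\lambda|}\,dP(\lambda).$$

For $E\subseteq\{1,\dots,\ell\}$, let $p(E)$ and $q(E)$ be the prior and posterior probabilities that $E_\lambda=E$. Thus

$$q(E)=C^{|E|}\,p(E)/Z(C). \tag{1}$$

The denominator is positive whenever $C>0$ or $p(\emptyset)>0$, which covers every case considered below.

## 3 Bayesian Margins as Posterior Odds

The value $F(\mathbf x)$ is the inner product in $L^2(P)$ of $a$ with the unit vector $\lambda\mapsto f_\lambda(\mathbf x)$. In this sense $F$ is a hyperplane.

**Definition 3.1** *The* margin of the $i$-th example *is $M_i=y_iF(\mathbf x_i)$. The* margin of $F$ *is $\min_i M_i$.*

Let $e_i=\sum_{E\ni i}q(E)$ be the posterior probability of an error on the $i$-th example. Since $y_if_\lambda(\mathbf x_i)$ is $-1$ on an error and $1$ otherwise,

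$$M_i=1-2e_i. \tag{2}$$

### 3.1 Uninformative and Benign Priors

The uninformative prior of [5] makes all classifications of the sample equally likely. The benign prior multiplies the weight of a classification with $r$ errors by $\rho^r$. One assumption covers both.

**Assumption 3.2 The Prior on Classifications** *For some $0<\rho\le1$, the probability $p(E)$ is proportional to $\rho^{|E|}$.*

**Theorem 3.3** ([5, Theorems 3.7 and 3.11]) *Under Assumption 3.2, every training example has margin*

$$M_i=1-\frac{2\rho C}{1+\rho C}.$$

*In particular, this is the margin of $F$.*

**Proof:** Fix $i$, and pair each set $E$ not containing $i$ with $E\cup\{i\}$. The extra error multiplies the prior by $\rho$ and the likelihood by $C$, so

$$q(E\cup\{i\})=\rho C\,q(E).$$

Adding over all pairs gives $e_i=\rho C(1-e_i)$. Hence $e_i=\rho C/(1+\rho C)$, and (2) gives the result. ■

This completes the proof of the main theorem. The rest of the paper concerns its scope and consequences.

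Note that if we assume only $p(E\cup\{i\})\le\rho\,p(E)$ for all $E\not\ni i$, the same lines give $M_i\ge\gamma_{\rho,C}$. This covers priors with neither the symmetry used in [5] nor a product structure. An example, with $\rho=1$, is the uniform prior on any nonempty family of error sets that is closed under taking subsets.

### 3.2 The Effect of an Uneven Prior

Assumption 3.2 is the model described in the text of [5]. It is also the one used in the proof there, whose symmetry step gives every classification the weight $2^{-\ell}$. The displayed Assumptions 3.6 and 3.10 of [5], however, record only the total weight of each *error shell*, that is, of the hypotheses with a given number of errors.

**Assumption 3.4 The Prior on Shells** *For some $0<\rho\le1$ and all $0\le r\le\ell$,*

$$\sum_{|E|=r}p(E)=\binom{\ell}{r}\frac{\rho^r}{(1+\rho)^\ell}.$$

This is weaker than Assumption 3.2, and Section 4 shows that it does not determine the margin of $F$. What the argument of [5] derives from it is the average margin, which we recover with no further calculation.

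**Corollary 3.5** *Under Assumption 3.4, the average of $M_1,\dots,M_\ell$ is $\gamma_{\rho,C}$.*

**Proof:** By (1) and (2), the average is

$$1-\frac2\ell\cdot\frac{\sum_E|E|\,C^{|E|}p(E)}{\sum_E C^{|E|}p(E)}.$$

This depends on $p$ only through the shell totals. We may therefore spread each total evenly over the sets of that size, and then Theorem 3.3 applies. ■

It follows that, under Assumption 3.4, the margin of $F$ is $\gamma_{\rho,C}$ precisely when every $M_i$ equals $\gamma_{\rho,C}$. The pairing tells us when this happens.

**Theorem 3.6** *Let the prior be arbitrary, and fix an index $i$ and $0<\rho\le1$. Then $M_i=\gamma_{\rho,C}$ for all $C\in(0,1)$ if and only if*

$$\sum_{E\not\ni i,\ |E|=k}\big(p(E\cup\{i\})-\rho\,p(E)\big)=0\qquad\text{for } k=0,\dots,\ell-1. \tag{3}$$

**Proof:** By (2), $M_i=\gamma_{\rho,C}$ is equivalent to $e_i=\rho C(1-e_i)$. Pairing the sets as before and using (1),

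$$Z(C)\big(e_i-\rho C(1-e_i)\big)=\sum_{E\not\ni i}\big(p(E\cup\{i\})-\rho\,p(E)\big)\,C^{|E|+1}.$$

The right hand side is a polynomial in $C$ whose coefficients are the sums in (3). It vanishes on $(0,1)$ exactly when they all do. ■

The pairing therefore loses no generality. If a prior satisfies Assumption 3.4 and the margin formula of [5] holds for it at every noise level, then (3) holds for every $i$, and the pairing proves the formula for that prior.

### 3.3 The Effective VC Dimension

For completeness we derive the capacity bound that [5] draws from the margin. We claim no simplification of this step.

**Definition 3.7** *Points $z_1,\dots,z_d$ are* $\gamma$-shattered *by a class of real functions if there are reals $r_1,\dots,r_d$ such that, for each $b\in\{-1,1\}^d$, some $h$ in the class has $b_j(h(z_j)-r_j)\ge\gamma$ for all $j$. The* fat shattering dimension *at scale $\gamma>0$ is the supremum of such $d$.*

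The following bound is due to Bartlett and Shawe-Taylor. We include the standard averaging argument.

**Theorem 3.8** ([1]) *On the unit ball of a Hilbert space, the linear functionals of norm at most $B$ have fat shattering dimension at most $B^2/\gamma^2$ at scale $\gamma$.*

**Proof:** Adding the $d$ shattering inequalities gives $d\gamma+\sum_j b_jr_j\le B\|\sum_j b_jz_j\|$ for every $b$. For uniformly random $b$, the sum $\sum_j b_jr_j$ has mean zero, and $\|\sum_j b_jz_j\|^2$ has mean $\sum_j\|z_j\|^2\le d$. Taking means and applying the Cauchy–Schwarz inequality gives $d\gamma\le B\sqrt d$. ■

Under Assumption 3.2 the binomial theorem gives $Z(s)=\big((1+\rho s)/(1+\rho)\big)^\ell$, and by definition $\|a\|^2=Z(C^2)/Z(C)^2$. So the functionals of norm at most $\|a\|$ have fat shattering dimension, at the scale of the margin, at most

$$\frac{\|a\|^2}{\gamma_{\rho,C}^2}=\frac{(1+\rho)^\ell(1+\rho C^2)^\ell}{(1+\rho C)^{2\ell-2}(1-\rho C)^2}.$$

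This is the bound $g(\rho,C)$ on the effective VC dimension in [5, Section 3.3].

## 4 An Example

We now show that Assumption 3.4 cannot replace Assumption 3.2 in Theorem 3.3, even when every classification has positive prior probability. Take $\ell=2$, write $t=\rho C$, and use the weights in Table 1.

Table 1: A prior that is uneven within a shell

| Error set | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ | Total |
|---|---|---|---|---|---|
| Prior weight | $2$ | $3\rho$ | $\rho$ | $2\rho^2$ | $2(1+\rho)^2$ |
| Posterior weight | $2$ | $3t$ | $t$ | $2t^2$ | $2(1+t)^2$ |

The prior shell totals are in the ratio $1:2\rho:\rho^2$, so Assumption 3.4 holds. By (2),

$$M_1=\gamma_{\rho,C}-\frac{t}{(1+t)^2},\qquad M_2=\gamma_{\rho,C}+\frac{t}{(1+t)^2}.$$

The average agrees with Corollary 3.5, but the margin of $F$ is strictly below $\gamma_{\rho,C}$ whenever $C>0$. For $\rho=1$ and $C=2/3$ we have $\gamma_{\rho,C}=1/5$ and $M_1=-1/25$, so the vote even misclassifies a training point.

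## 5 Conclusions

The margin theorem of Cristianini, Shawe-Taylor and Sykacek says that the posterior odds of an error at any training point are $\rho C$ to $1$. Pairing the classifications that differ at that point proves this directly, for both of their priors.

The same pairing marks the limits of the theorem. Shell totals determine the average margin. Each individual margin takes that value at every noise level exactly when the paired prior weights balance as in (3).

## References

[1] P. Bartlett and J. Shawe-Taylor, Generalization Performance of Support Vector Machines and Other Pattern Classifiers. In B. Schölkopf, C. J. C. Burges and A. J. Smola (eds.), *Advances in Kernel Methods: Support Vector Learning*, MIT Press, 1999.

[2] H. B. Callen, A Note on Green Functions and the Ising Model, *Physics Letters*, 4:161, 1963.

[3] N. Cristianini and J. Shawe-Taylor, Bayesian Voting Schemes and Large Margin Classifiers. In *Advances in Kernel Methods: Support Vector Learning*, MIT Press, 1999.

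[4] N. Cristianini, J. Shawe-Taylor and P. Sykacek, Bayesian Classifiers are Large Margin Hyperplanes in a Hilbert Space. In *Proceedings of the International Conference on Machine Learning*, 1998.

[5] N. Cristianini, J. Shawe-Taylor and P. Sykacek, Bayesian Classifiers are Large Margin Hyperplanes in a Hilbert Space, extended version of [4]. `https://seis.bristol.ac.uk/~enicgc/pubs/1998/ML-bayes.pdf`

[6] E. Davies, M. Jenssen, W. Perkins and B. Roberts, Independent Sets, Matchings, and Occupancy Fractions, arXiv:1508.04675, 2015.

[7] M. Gabrié, Mean-Field Inference Methods for Neural Networks, arXiv:1911.00890, 2019.

[8] P. Grünwald and J. Langford, Suboptimal Behavior of Bayes and MDL in Classification under Misspecification, arXiv:math/0406221, 2004.

[9] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, Boosting the Margin: A New Explanation for the Effectiveness of Voting Methods, *Annals of Statistics*, 26(5):1651–1686, 1998.
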